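# Polarisation and Collapse of Policy Gradient in Social Dilemmas with Partner Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested learners can come to cooperate in a social dilemma when they are able to leave their partners. Russell, Leung and Turrini modelled this with mean-field policy gradient and found the limit of the mean dynamics for episodes of two rounds. For the stochastic dynamics they showed that a stationary distribution exists, leaving convergence open. We determine the long-run behaviour for every episode length. With three or more rounds, the mean dynamics under Out-for-Tat split the population into pure cooperators and pure defectors, whereas Reverse Out-for-Tat always ends in defection. The stochastic dynamics under Out-for-Tat converge for every episode length, learning rate and initial distribution, and polarise at the rate $t^{-1+o(1)}$. For two rounds there are at most three possible limits, all explicit. Finally, for small learning rates $\alpha$, we show that lasting cooperation is decided, up to constant factors, by comparing $\mathrm{Var}(\rho_0)+\sqrt{\alpha b}$ with the cost-to-benefit ratio $c/b$.

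## 1 Introduction

In a social dilemma, each agent gains by defecting although all would prefer mutual cooperation. Partner selection can change this incentive, because an agent's action then affects whom it meets next. For a population of learners, the central question is whether the resulting cooperation lasts.

Russell, Leung and Turrini [1] introduced an analytical model of this setting. Agents learn by REINFORCE in episodes of $H$ rounds, and change partners by Out-for-Tat (OFT) or Reverse Out-for-Tat (ROFT). Their main convergence result [1, Theorem 3.2] concerns the mean dynamics with $H=2$: an initial density with variance above $2c/b$ converges to a distribution shifted towards cooperation. For the stochastic dynamics, they prove that cooperation increases for a short time [1, Proposition 4.1] and that some stationary measure exists [1, Theorem 4.1].

Three questions remain. For $H\ge3$ the incentive to cooperate depends on the agent's own policy, so the reduction in [1] to a scalar equation is unavailable and the limit is unknown. For the stochastic model, convergence is unknown even when $H=2$. The simulations in [1] also show that a larger learning rate can produce cooperation in a homogeneous population, and no theorem covers this effect.

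**Contribution.** We address all three questions.

- For $H\ge3$, the mean dynamics under OFT converge to a mixture of pure cooperators and pure defectors. Under a weaker variance condition than in [1], the cooperators form a majority with explicit bounds. Under ROFT the population always converges to defection (Theorem 3.1).
- For all $H\ge2$ and all learning rates, the stochastic dynamics under OFT converge. We constrain the limit, find the sharp exponent of polarisation and classify all stationary measures (Theorem 4.1, Proposition 4.1).
- We give conditions for lasting cooperation and for collapse that match up to constants. In a homogeneous population the critical learning rate has order $c^2/b^3$ (Theorem 4.2).

**Related Literature.** *Partner selection.* Zheng et al. [2] obtain stable coexistence of cooperators and defectors in an evolutionary model with opting out. The two types are given there, while here they arise from learning. The idea that behavioural variation sustains cooperation under partner choice goes back at least to McNamara et al. [3].

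*Learning dynamics.* Russell, Nugent and Bara [4] study mean-field imitation on assortative networks. They prove consensus without noise and analyse stationary distributions under additive noise. Wolfe and Plotkin [5] study deterministic gradient learners with reactive strategies and give sufficient conditions for convergence along an edge of the strategy space. Neither model has the sampling noise of REINFORCE, which depends on the population and vanishes at pure strategies.

*Policy gradient dynamics.* The diffusion model in [1] builds on Leung, Hu and Leung [6]. Lattimore [7] and Jia and Ouyang [8] analyse policy-gradient diffusions for one learner in a fixed bandit. In our setting the better action changes with the population.

From [1] we take the partner recursion, its operator form, the non-negativity of its coefficients and the coordinate $F$ below. We also use classical tools: Siegmund duality [9] through inverse stochastic flows [10], Doeblin's coupling, Riesz's rising sun construction, single-crossing comparison and Lamperti-type power Lyapunov functions.

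## 2 Background

We recall the model of [1], with rewards measured in units of $b$.

### 2.1 Repeated Prisoner's Dilemma

Fix $b>c>0$ and $H\ge2$, and put $\varepsilon=c/b$. In round $h\in\{0,\dots,H-1\}$, let $\xi_h,\zeta_h\in\{0,1\}$ indicate cooperation by the focal agent and by its partner. The focal agent receives $b\,r_h$, where
$$r_h=\zeta_h+\varepsilon(1-\xi_h).$$

A policy is a probability $x$ of cooperating, and the population is a distribution $\rho$ of policies. The first partner is drawn from $\rho$. OFT keeps the partner exactly after mutual cooperation, and ROFT exactly after mutual defection. Otherwise a new partner is drawn independently from $\rho$.

### 2.2 Policy Gradient

Write $x=1/(1+e^{-z})$, $a=x(1-x)$ and $\nu=\alpha b$, where $\alpha$ is the learning rate. As in [1], the baseline is zero. One episode changes the logit $z$ by $2\nu U$, where
$$U=\sum_{h=0}^{H-1}R^h(\xi_h-x),\qquad R^h=\sum_{l=h}^{H-1}r_l .$$
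Define $g$ and $s$ by
$$\mathbb E U=a\,g(x,\rho),\qquad \mathrm{Var}(U)=a\,s(x,\rho).$$
In the notation of [1], $\Delta G=bg$ and $\Sigma_{CC}=\nu^2as$.

## 3 Model Formulation

### 3.1 Setup

After multiplying time by $2\nu$, the stochastic model of [1] is
$$dZ_t=a\,g\,dt+\sqrt{2aS}\,dW_t,\qquad S=\nu s. \tag{1}$$
The coefficients are evaluated at the policy $X_t=1/(1+e^{-Z_t})$ and its law $\rho_t$. This law solves the Fokker–Planck equation of [1]. Setting $S=0$ gives the *mean dynamics*. Initial logits are finite, so we always assume $\rho_0((0,1))=1$. Both models are well posed (Appendix A.2).

Let $m$ and $V$ be the mean and variance of the population, and set
$$I=\int x(1-x)\,d\rho=m(1-m)-V .$$
Then $I$ vanishes exactly at the *polarised* populations $\pi_p=(1-p)\delta_0+p\delta_1$.

### 3.2 Reward Structure

The long-run behaviour is governed by how $g$ depends on the agent's own policy.

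**Proposition 3.1.** *Under OFT,*
$$g(x,\rho)=\sum_{j=1}^{H-1}j(H-j)\,\gamma_j(\rho)\,x^{j-1}-H\varepsilon, \tag{2}$$
*where $\gamma_1=V$, $\gamma_2\ge V^2$, $0\le\gamma_j\le V$ and $\gamma_j(\pi_p)=p(1-p)^j$. Under ROFT the same formula holds after reflecting both $x$ and $\rho$ about $1/2$.*

Derivations are given in Appendix A and the remaining proofs in Appendix B. For both rules, (2) gives
$$(H-1)V\le g+H\varepsilon\le C_HV,\qquad |\partial_xg|\le C_HV. \tag{3}$$
For $H=2$, $g$ is constant in $x$. For $H\ge3$,
$$\partial_xg\ge2V^2\ \text{ under OFT},\qquad \partial_xg\le-2V^2\ \text{ under ROFT}. \tag{4}$$
By the *monotone case* we mean OFT with $H\ge2$, or ROFT with $H=2$. There $g$ is non-decreasing in $x$.

In the monotone case, the incentives of a pure defector and a pure cooperator in $\pi_p$ are
$$g_0(p)=(H-1)p(1-p)-H\varepsilon,\qquad g_1(p)=p\sum_{j=1}^{H-1}j(H-j)(1-p)^j-H\varepsilon .$$
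Define
$$\mathcal E_H=\{0\}\cup\{p\in[0,1]: g_0(p)\le0\le g_1(p)\},\qquad v_H=\frac{H\varepsilon}{H-1}.$$
When $v_H\le1/4$, the roots of $g_0$ are
$$p_\pm=\tfrac12\big(1\pm\sqrt{1-4v_H}\big),$$
and $\mathcal E_H$ is disjoint from $(p_-,p_+)$.

### 3.3 Evolution of the Mean Dynamics

The two rules have identical mean dynamics when $H=2$. One further round separates them.

**Theorem 3.1.** *Consider the mean dynamics with $H\ge3$.*

1. *Under OFT, if $\rho_0$ has no atoms, then $\rho_t\rightharpoonup\pi_p$ for some $p\in\mathcal E_H$. If moreover $\mathrm{Var}(\rho_0)>v_H$, then*
$$p_+\le p\le1-\frac{6\varepsilon}{H^2-1}.$$
2. *Under ROFT, $\rho_t\rightharpoonup\delta_0$ for every $\rho_0$.*

Since $v_H<2c/b$, part 1 covers every initial density allowed in [1, Theorem 3.2]. By [1, Corollary 3.1], a positive incentive at $H=2$ implies a positive incentive at every $H$, under both rules. Part 2 shows that under ROFT the resulting rise in cooperation is always temporary.

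## 4 Stochastic Dynamics

### 4.1 Population Evolution

Our main result needs no assumption on the learning rate or the initial variance.

**Theorem 4.1.** *In the monotone case, for every $\alpha>0$ and every $\rho_0$, there is $p\in\mathcal E_H$ such that*
$$\rho_t\rightharpoonup(1-p)\delta_0+p\delta_1 .$$
*For every $\theta\in(0,1)$ there is a constant $C$, depending on $\theta$, $\rho_0$ and the model parameters, such that*
$$\frac{1}{C(1+t)}\le\int x(1-x)\,d\rho_t\le\frac{C}{(1+t)^{\theta}}\qquad(t\ge0).$$
*In particular, for $H=2$ we have $p=0$ if $b<8c$, and otherwise*
$$p\in\Big\{0,\ \tfrac12\big(1-\sqrt{1-8c/b}\big),\ \tfrac12\big(1+\sqrt{1-8c/b}\big)\Big\}.$$

Thus the interior limits of [1, Theorem 3.2] do not survive at any positive learning rate.

The difficulty is that $g$ changes with the population, and might repeatedly draw agents back from the boundary. We first show that $I$ is small at some time, whatever the history of $g$. While $I$ is small the coefficients change slowly, and a coupling backwards in time then forces $I$ to decay.

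### 4.2 Stationary Distribution

As in [1], a probability measure on $[0,1]$ is stationary if it solves the steady Fokker–Planck equation against all $\varphi\in C^2([0,1])$ with $\varphi'(0)=\varphi'(1)=0$.

**Proposition 4.1.** *In the monotone case, for every $\alpha>0$, the stationary measures are exactly $\pi_p$, $p\in[0,1]$.*

Stationarity therefore places no restriction on $p$. The restriction to $\mathcal E_H$ comes from the dynamics.

### 4.3 Emergence of Cooperation

The next result determines when the limit is cooperative.

**Theorem 4.2.** *Fix $H\ge2$ and $\delta\in(0,1/2]$. There are $0<\kappa_0<1<\kappa_1$, depending only on $H$ and $\delta$, with the following property. In the monotone case, let $\alpha>0$ and $m(0)\in[\delta,1-\delta]$, and put*
$$\Lambda=\mathrm{Var}(\rho_0)+\sqrt{\alpha b}.$$

1. *If $\Lambda\le\kappa_0\,c/b$, then $\rho_t\rightharpoonup\delta_0$.*
2. *If $\Lambda\ge\kappa_1\,c/b$ and $\alpha b\le\kappa_0$, then $\rho_t\rightharpoonup\pi_p$ with $p\ge p_+$. For $H=2$, $p=p_+$.*

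A homogeneous population therefore ends in defection if $\alpha\le\kappa_0^2c^2/b^3$. It ends with a cooperative majority if $\kappa_1^2c^2/b^3\le\alpha\le\kappa_0/b$.

Noise also decides whether the collapse under ROFT takes place.

**Corollary 4.1.** *Consider the stochastic dynamics under ROFT with $H\ge3$. For every $b,c,\rho_0$ there is $\alpha_0>0$ such that $\rho_t\rightharpoonup\delta_0$ whenever $\alpha<\alpha_0$. On the other hand, if $m(0)\in[\delta,1-\delta]$ and $\kappa_1^2c^2/b^3\le\alpha\le\kappa_0/b$, then $m(t)>\delta/2$ for all $t$.*

## 5 Comparison with Experiments

The simulations in [1] use $b=3$, $c=0.1$ and $H=2$, and display one cooperating and one defecting cluster. By Theorem 4.1, the limiting cooperative share in the stochastic model is $0$ or $\frac12(1\pm\sqrt{11/15})$, that is, about $0.072$ or $0.928$. The initial distribution and the learning rate can only select among these values.

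Now keep these payoffs, take $H=3$ and start the mean dynamics from the uniform distribution. Its variance $1/12$ exceeds $v_3=1/20$. Under OFT, the inequalities $p\ge p_+$ and $g_1(p)\ge0$ give $0.947<p<0.950$. Under ROFT the limit is pure defection.

## 6 Conclusion

Under OFT, policy gradient polarises the population, through sampling noise when $H=2$ and already through the mean dynamics when $H\ge3$. Initial variance and sampling noise are each able to make cooperation last. The agreement between OFT and ROFT is particular to two rounds.

Our results concern the mean-field models of [1], and do not cover the discrete algorithm in a finite population. We have not found the sharp constants in Theorem 4.2. Convergence under ROFT with $H\ge3$ at general learning rates also remains open.

## A Derivations

### A.1 Proof of Proposition 3.1

Let $Y\sim\rho$ and $\mathcal Tf=Yf-\mathbb E[Yf]$. Under OFT, let $q^h$ be the density, relative to $\rho$, of the partner's policy in round $h$. As in [1], $q^0=1$ and
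$$q^{h+1}=xYq^h+1-x\,\mathbb E[Yq^h]=1+x\mathcal Tq^h .$$
Put $\gamma_j=\mathbb E[Y\mathcal T^j1]$. Then
$$\mathbb Er_h=m+\sum_{j=1}^h\gamma_jx^j+\varepsilon(1-x).$$
The score identity $\mathbb E[r_l\sum_{h\le l}(\xi_h-x)]=a\,\partial_x\mathbb Er_l$ gives $g=\sum_l\partial_x\mathbb Er_l$, which is (2).

On mean-zero functions in $L^2(\rho)$ we have $\langle f,\mathcal T\tilde f\rangle=\mathbb E[Yf\tilde f]$. So $\mathcal T$ is self-adjoint on this subspace, with $0\le\mathcal T\le1$. With $e=\mathcal T1=Y-m$, it follows that
$$\gamma_j=\langle e,\mathcal T^{j-1}e\rangle\in[0,V],\qquad\gamma_1=V.$$
By Cauchy–Schwarz, $V^2=\mathbb E[Ye]^2\le\mathbb E[Y]\,\mathbb E[Ye^2]\le\gamma_2$. For $\rho=\pi_p$ we have $\mathcal Te=(1-p)e$, so $\gamma_j=p(1-p)^j$.

ROFT is OFT with the two actions exchanged. The exchange reverses the sign of both $\partial_x$ and the partner's cooperation rate, and these signs cancel. ∎

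### A.2 The Noise Coefficient

Let $\boldsymbol\mu$ be the vector of the first $H$ moments of $\rho$. It ranges over a compact convex set $\mathcal M$.

**Lemma A.1.** *Under either rule, $g$ and $s$ are polynomials in $(x,\boldsymbol\mu,\varepsilon)$. On $[0,1]\times\mathcal M\times[0,1]$, $s>0$ whenever $\varepsilon+m>0$.*

*Proof.* A sequence of action pairs determines the division of the episode into partnerships. Its probability is $x^k(1-x)^{H-k}$, where $k=\sum\xi_h$, times one factor $\int y^i(1-y)^jd\rho$ for each partnership. Hence the moments of $U$ are polynomials. They vanish at $x=0$ and $x=1$, so they are divisible by $a$.

Let $0<x<1$. If the agent always cooperates, then $U\ge0$. If it always defects, then $U\le-x(\zeta_0+\varepsilon)$, which is negative with positive probability. So $\mathrm{Var}(U)>0$.

As $x\to0$, the agent cooperates in round $0$ alone with probability $x+O(x^2)$. On this event $U=R^0+O(x)$ and $R^0\ge\zeta_0+\varepsilon$. Since $(\mathbb EU)^2=O(x^2)$, we get $s(0,\rho)\ge\mathbb E(\zeta_0+\varepsilon)^2>0$. Defection in round $0$ alone gives the same bound at $x=1$. ∎

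Compactness gives two consequences.

- For fixed parameters, $0<S_-\le S\le S_+$ uniformly in $x$ and $\rho$.
- On $\{m\ge\delta/2\}$ we have $s\ge s_*>0$, with $s_*$ depending only on $H$ and $\delta$.

As $\sqrt a=1/(2\cosh(z/2))$, the coefficients of (1) and all their $z$-derivatives are bounded. The coefficients are also Lipschitz in $\boldsymbol\mu$. The usual fixed-point argument for Lipschitz McKean–Vlasov equations [11] gives a unique global solution.

### A.3 Changes of Coordinates

Following [1], put
$$w=F(z)=2\sinh z+2z .$$
Then $F'=1/a=2+2\cosh z$, and $|w|/2\le1/a\le4+|w|$. We regard functions of $x$ also as functions of $z$ or $w$. Itô's formula gives
$$dw_t=\big(g+(2X_t-1)S\big)dt+\sqrt{2S/a}\,dW_t, \tag{5}$$
$$dX_t=u(X_t)\,dt+\sqrt{2a^3S}\,dW_t,\qquad u=a^2\big(g+(1-2x)S\big). \tag{6}$$
Applying (6) to powers of $X_t$ yields
$$|\dot{\boldsymbol\mu}|+|\dot I|\le CI, \tag{7}$$
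$$\dot m=\mathbb E\,u(X),\qquad \dot V=2\,\mathbb E\big[(X-m)(u(X)-u(m))\big]+2\,\mathbb E[a^3S]. \tag{8}$$
The drift of $1/a(X_t)$ is $2a(S\cosh z+g\sinh z)$, which is bounded. Therefore
$$\mathbb E\big[1/a(X_t)\,\big|\,X_0\big]\le1/a(X_0)+Ct. \tag{9}$$

## B Missing Proofs

The *variance rate* of an Itô process is the derivative of its quadratic variation. We use Itô's formula for functions that are $C^1$ and piecewise $C^2$. The constant $C$ may change from line to line.

### B.1 From Polarisation to Convergence

This subsection applies to both the mean and the stochastic dynamics. If $I(t)\to0$, then every continuous $\phi$ on $[0,1]$ satisfies
$$\int\phi\,d\rho_t=(1-m(t))\phi(0)+m(t)\phi(1)+o(1). \tag{10}$$

**Lemma B.1.** *Let $\eta,k>0$ satisfy $kS\le\eta$, and let $L\in\mathbb R$.*

1. *While $g\ge\eta$ on $\{z\ge L\}$, the quantity $\mathbb E\min(1,e^{-k(Z_t-L)})$ is non-increasing. While $g\le-\eta$ on $\{z\le L\}$, so is $\mathbb E\min(1,e^{k(Z_t-L)})$.*
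2. *Suppose $I(t)\to0$. If eventually $g\ge\eta$ everywhere, then $m\to1$. If eventually $g\le-\eta$ everywhere, then $m\to0$.*

*Proof.* On $\{z\ge L\}$, the drift of $e^{-kZ}$ is $ake^{-kZ}(kS-g)\le0$. Truncation from above is concave, so Tanaka's formula gives the first claim.

If $g\ge\eta$ everywhere after time $t_0$, then (10) gives
$$\limsup_{t\to\infty}(1-m(t))\le\mathbb E\min(1,e^{-k(Z_{t_0}-L)}).$$
The right side tends to $0$ as $L\to-\infty$. The remaining claims follow by reflection. ∎

**Lemma B.2.** *In the monotone case, if $I(t)\to0$, then $\rho_t\rightharpoonup\pi_p$ for some $p\in\mathcal E_H$.*

*Proof.* By (10), $g(\cdot,\rho_t)-g(\cdot,\pi_{m(t)})\to0$ uniformly.

Suppose $\liminf m<\limsup m$, and choose $p$ strictly between them with $g_0(p)\ne0$. Since $g_0\le g_1$, either $g_1(p)>0$ or $g_0(p)<0$.

In the first case, take $\eta$ small and $L$ large. Then $g\ge\eta$ on $\{z\ge L\}$ at all late times with $|m-p|\le\eta$. There are arbitrarily late time intervals on which $m$ moves from $p+\eta$ to $p-\eta$ while staying between these values. On them, Lemma B.1(1) and (10) give $1-p+\eta\le1-p-\eta+o(1)$, a contradiction. In the second case, upward crossings give the same contradiction.

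Hence $m$ converges to some $p$, and $\rho_t\rightharpoonup\pi_p$. If $g_0(p)>0$, Lemma B.1(2) gives $p=1$, which is impossible because $g_0(1)<0$. If $g_1(p)<0$, it gives $p=0$. ∎

### B.2 Mean Dynamics

**Proof of Theorem 3.1.** Take two characteristics $X_t<X_t'$, and let $d=w_t'-w_t>0$. By (5),
$$\dot d=g(X_t',\rho_t)-g(X_t,\rho_t).$$
The function $V^2(X'-X)$ is non-negative and Lipschitz in time. So it tends to zero whenever it is integrable.

*ROFT.* By (4), $\dot d\le-2V^2(X'-X)$. Since $d>0$, the function $V^2(X'-X)$ is integrable and tends to zero. Integrating over two independent initial points gives
$$2V^3=V^2\,\mathbb E|X'-X|^2\le V^2\,\mathbb E|X'-X|\to0 .$$
By (3), $g\to-H\varepsilon$ uniformly. Thus $w_t\to-\infty$ on every characteristic.

*OFT: convergence.* Now $\dot d\ge2V^2(X'-X)$. If $d$ is bounded, then $V^2(X'-X)\to0$. Otherwise $d\to\infty$, and $a(X)a(X')\to0$. By dominated convergence, every weak limit point $\rho$ satisfies
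$$V(\rho)^2\iint a(x)a(x')\,|x-x'|\,d\rho(x)\,d\rho(x')=0 .$$
Whichever factor vanishes, the restriction of $\rho$ to $(0,1)$ is supported on at most one point.

The flow never decreases distances in $w$. Hence the $\rho_t$-mass of a $w$-interval of length $r$ is at most the supremum of the $\rho_0$-masses of such intervals. This supremum tends to zero with $r$, because $\rho_0$ has no atoms. By the portmanteau theorem, $\rho$ has no interior atom. So $I(t)\to0$, and Lemma B.2 applies.

*OFT: the bounds.* Suppose $V(0)>v_H$. By (3), $\dot m>0$ whenever $V>v_H$. Suppose that $m$ returns to $m(0)$ for the first time at $T>0$, so that $\dot m(T)\le0$.

The displacement $w_T-w_0$ is non-decreasing in the initial point. Hence there is $x_*\in[0,1]$ such that $X_T\le X_0$ when $X_0<x_*$, and $X_T\ge X_0$ when $X_0>x_*$. It follows that $\mathbb E(X_T-x_*)^2\ge\mathbb E(X_0-x_*)^2$. The means agree, so $V(T)\ge V(0)>v_H$ and $\dot m(T)>0$, a contradiction.

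Thus $p\ge m(0)$. Also $m(0)(1-m(0))\ge V(0)>v_H$, so $m(0)>p_-$. As $p\in\mathcal E_H$, we conclude that $p\ge p_+$. Finally,
$$0\le g_1(p)\le(1-p)\frac{H(H^2-1)}6-H\varepsilon,$$
which is the upper bound. ∎

### B.3 Stochastic Dynamics

Throughout this subsection we are in the monotone case, with fixed parameters and $\alpha>0$.

**Lemma B.3.** $\inf_{t\ge0}I(t)=0$.

*Proof.* Suppose $I\ge\eta>0$ at all times. We have $a\le1/4$, and $a\to0$ as $|w|\to\infty$. So there is $L$ such that
$$\mathbb P(|w_0|\le L,\ |w_t|\le L)\ge\eta\qquad\text{for all }t. \tag{11}$$

*A moving barrier.* Fix a large $N$. The reflection $z\mapsto-z$ preserves the form of (1), the monotonicity of $g$ and the bounds on $|g|$ and $S$. We may therefore assume $\int_0^Ng(1/2,\rho_t)\,dt\ge0$. Constants below do not depend on $N$.

Choose $\lambda>0$ with $(2x-1)S_-\ge2\lambda$ for $w\ge1$. On $[0,N]$ define
$$K(t)=\int_0^t\big(g(1/2,\rho_r)+\lambda\big)dr,\qquad \underline K(t)=\min_{[t,N]}K,\qquad B=K-\underline K\ge0 .$$
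The function $\underline K$ is non-decreasing and Lipschitz. For each level in $[0,\lambda N]$, the last time at which $K$ takes that level lies in $E=\{B=0\}$. Since $K$ is Lipschitz, $|E|\ge N/C$.

Put $y_t=w_t-B(t)\le w_t$. By (5), its drift is
$$\beta_t=g(X_t,\rho_t)-g(1/2,\rho_t)+(2X_t-1)S-\lambda+\underline K'(t).$$
This is bounded, and is at least $\lambda$ when $y_t\ge1$. The variance rate $\sigma^2=2S/a$ satisfies $8S_-\le\sigma^2\le C(1+|w|)$.

*A test function of sublinear growth.* Let $\varphi(y)=e^{ky}$ for $y\le1$, extended affinely as a $C^1$ function. For a large fixed $k\ge1$,
$$\beta\varphi'+\tfrac12\sigma^2\varphi''\ge\lambda\varphi',\qquad \varphi(y_t)\le(1+|w_t|)\,\varphi'(y_t).$$
Let $q(w)=(1+w^2)^{-\gamma/2}$ with $\gamma\in(0,1)$. Then
$$|q'|\le\frac{C\gamma q}{1+|w|},\qquad |q''|\le\frac{C\gamma q}{(1+|w|)^2}.$$
By the product rule, the drift of $\Gamma_t=\varphi(y_t)q(w_t)$ is at least
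$$\lambda\varphi'q-\sigma^2\varphi'|q'|-\varphi\big(C|q'|+\tfrac12\sigma^2|q''|\big)\ge(\lambda-C\gamma)\varphi'q .$$
Fix $\gamma$ with $C\gamma\le\lambda/2$. The drift is then non-negative everywhere. It is bounded below by a positive constant when $t\in E$ and $|w_t|\le L$.

On $\{|w_0|\le L\}$, the martingale part of $\Gamma$ is square integrable by (9). So (11) gives
$$\mathbb E[\Gamma_N;\,|w_0|\le L]\ge N/C .$$
However, $\Gamma_N\le C(1+|w_N|)^{1-\gamma}$. By (9) and Jensen's inequality, the same expectation is at most $C(1+N)^{1-\gamma}$. This is impossible for large $N$. ∎

We next use the inverse flow theorem [10, Chapter 4] in the following form. Suppose $\beta(t,z)$ and $\sigma(t,z)$ are bounded and continuous, together with all their $z$-derivatives. Then $dZ=\beta\,dt+\sigma\,dW$ generates a flow $\Phi$ of increasing diffeomorphisms. For fixed $t$ and $y$, the process $r\mapsto\Phi_{t-r,t}^{-1}(y)$ is a diffusion with drift $-\beta+\sigma\partial_z\sigma$ and variance rate $\sigma^2$, both evaluated at time $t-r$.

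Apply this to (1), with the deterministic path $(\rho_t)$ held fixed. The resulting *dual diffusion* has generator
$$\hat{\mathcal L}f=\partial_z(aS\,\partial_zf)-ag\,\partial_zf. \tag{12}$$

**Lemma B.4.** *Let $0\le T\le t$. Run two independent duals $\hat Z,\hat Z'$ back from time $t$, starting at $y<y'$, and let $\tau$ be their meeting time. Then*
$$\mathbb P(y<Z_t\le y')\le\mathbb P(\tau>T).$$

*Proof.* Let $P$ be the distribution function of $Z_{t-T}$. The flow on $[t-T,t]$ is independent of $Z_{t-T}$, so $\mathbb P(Z_t\le y)=\mathbb EP(\hat Z_T)$, and likewise for $y'$. Let the duals move together after $\tau$, which preserves their marginal laws. Then $P(\hat Z'_T)-P(\hat Z_T)\le\mathbf 1\{\tau>T\}$. ∎

**Lemma B.5.** *Let $D$ be a continuous Itô process with deterministic $D_0>0$, stopped at its hitting time $\tau$ of zero. Let $f$ be concave, $C^1$ and piecewise $C^2$, with $f(0)=0$ and $f'>0$. Suppose that before $\tau$ the drift of $f(D)$ is at most $-\eta f'(D)$, where $\eta>0$. Then for all $R,T>0$,*
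$$\mathbb P(\tau>T)\le f(D_0)\Big(\frac1{f(R)}+\frac1{\eta Tf'(R)}\Big).$$

*Proof.* We may assume $D_0<R$. Let $\tau'$ be the minimum of $T$ and the exit time from $(0,R)$. Optional stopping and concavity give
$$\mathbb Ef(D_{\tau'})+\eta f'(R)\,\mathbb E\tau'\le f(D_0).$$
If $\tau>T$, then $D_{\tau'}=R$ or $\tau'=T$. Apply Markov's inequality to each event. ∎

The process $F(\hat Z)$ has drift $\partial_zS-g$. The term $-g$ draws two duals together, but $\partial_zS$ may push them apart. The next lemma corrects the coordinate to control this term. Write $g_-=g(0,\rho)$ and $g_+=g(1,\rho)$.

**Lemma B.6.** *For each $\eta>0$ there are $L$ and a smooth positive function $\psi(\boldsymbol\mu,z)$ on $\mathcal M\times\mathbb R$, equal to $1$ for $|z|\ge L$, such that*
$$g_--\eta\le h[\psi]\le g_++\eta,\qquad\text{where } h[\psi]=g\psi-\partial_z(S\psi).$$

*Proof.* First fix $\boldsymbol\mu$, and regard $g$ and $S$ as functions of $z$. Put $\psi_0=v/S$, where
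$$v(z)=\begin{cases}S_-,& g_-\le0\le g_+,\\[3pt] \int_z^\infty g(r)\exp\big(-\int_z^r g/S\big)\,dr,& g_->0,\\[3pt] -\int_{-\infty}^z g(r)\exp\big(\int_r^z g/S\big)\,dr,& g_+<0.\end{cases}$$
In the first case $0<\psi_0\le1$ and $h[\psi_0]=g\psi_0$. In the other two, $v$ is a weighted average of $S$ and solves $v'=gv/S-g$, so $h[\psi_0]=g$. In every case $S_-\le v\le S_+$ and $h[\psi_0]\in[g_-,g_+]$.

Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$, $\chi=1$ on $[-n,n]$ and $|\chi'|\le1/n$. For $\psi=\chi\psi_0+1-\chi$,
$$h[\psi]=\chi h[\psi_0]+(1-\chi)g-(1-\chi)\partial_zS-\chi'S(\psi_0-1).$$
The first two terms sum to a point of $[g_-,g_+]$. Since $\partial_zS=a\,\partial_xS$, the last two have total size below $\eta/2$ for large $n$.

By continuity, the same $\psi$ satisfies the required inequalities for all nearby $\boldsymbol\mu$. Cover $\mathcal M$ by finitely many such neighbourhoods, and combine the functions by a smooth partition of unity in $\boldsymbol\mu$. The inequalities persist because $h$ is linear in $\psi$. ∎

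**Lemma B.7.** *For each $\theta\in(0,1)$ there are $\delta_0,C_0>0$ such that, if $1\le T\le t$ and $I\le\delta_0$ on $[t-T,t]$, then $I(t)\le C_0T^{-\theta}$.*

*Proof.* Apply Lemma B.6 with $\eta=(1-\theta)S_-/32$, and put
$$\Psi(\boldsymbol\mu,z)=\int_0^z\frac{\psi}{a}\,dz'.$$
Both $\Psi-F$ and $\nabla_{\boldsymbol\mu}\Psi$ are bounded. By (12), $\hat{\mathcal L}\Psi=-h$, where $h=h[\psi]$.

Start independent duals at $F^{-1}(-r)$ and $F^{-1}(r)$, with $r\ge1$. Let $D=\Psi(\boldsymbol\mu,\hat Z')-\Psi(\boldsymbol\mu,\hat Z)$, with $\boldsymbol\mu$ evaluated along reversed time. Then $D_0\le Cr$, and $D$ first vanishes when the duals meet.

By (7), we can choose $\delta_0$ so that the motion of $\boldsymbol\mu$ contributes at most $\eta$ to the drift of $D$. That drift is then at most
$$h(\hat Z)-h(\hat Z')+\eta .$$
The variance rate of $D$ is the sum of $2S\psi^2/a$ over the two duals. In particular, the drift is bounded above and the variance rate is bounded away from zero.

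Either $\Psi(\hat Z')\ge D/2$ or $\Psi(\hat Z)\le-D/2$. Also $h\to g_\pm$ as $z\to\pm\infty$, uniformly in $\boldsymbol\mu$. Take $D_*$ large and suppose $D\ge D_*$. In the first alternative,
$$h(\hat Z')\ge g_+-\eta,\qquad \psi(\hat Z')=1,\qquad F(\hat Z')\ge D/4,$$
while $h(\hat Z)\le g_++\eta$ by Lemma B.6. The second alternative is symmetric. So for $D\ge D_*$, the drift of $D$ is at most $3\eta$ and its variance rate is at least $S_-D/4$.

Define $f(0)=0$ and
$$f'(D)=\begin{cases}e^{-kD},&D\le D_*,\\ e^{-kD_*}(D/D_*)^{\theta-1},&D>D_*.\end{cases}$$
For $D>D_*$, the drift of $f(D)$ is at most
$$\big(3\eta-(1-\theta)S_-/8\big)f'(D)=-\eta f'(D).$$
The same bound holds for $D\le D_*$ once $k$ is large.

Lemma B.4 and Lemma B.5, with $R=T$, now give $\mathbb P(|w_t|<r)\le C(r/T)^\theta$. Hence
$$I(t)\le C\sum_{j\ge0}2^{-j}\,\mathbb P(|w_t|<2^j)\le C_0T^{-\theta}. \qquad ∎$$

**Proof of Theorem 4.1.** Choose $T_1\ge1$ with $C_0T_1^{-\theta}<\delta_0$. By Lemma B.3 and (7), there is $t_0$ such that $I<\delta_0$ on $[t_0,t_0+T_1]$. A first later time with $I=\delta_0$ would contradict Lemma B.7. So that lemma applies on $[t_0,t]$ for every $t\ge t_0+1$, and
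$$I(t)\le C_0(t-t_0)^{-\theta}.$$
This is the upper bound, and convergence follows from Lemma B.2.

By (9) and conditional Jensen, $I(t)\ge\mathbb E\big[(1/a(X_0)+Ct)^{-1}\big]$, which gives the lower bound. For $H=2$ we have $g_0=g_1$, so $\mathcal E_2$ consists of $0$ and the real roots of $p(1-p)=2c/b$. ∎

**Proof of Proposition 4.1.** The coefficients of (6) vanish at $0$ and $1$, so every $\pi_p$ is stationary.

Conversely, let $\rho$ be stationary. Let $\tilde\rho$ be its restriction to $(0,1)$, written in the coordinate $z$, and put $n=aS\tilde\rho$. Compactly supported test functions give $n''=(gn/S)'$ in distributions. Thus $n$ is a smooth function, and $n'=gn/S+j$ for a constant $j$.

Since $n$ is integrable, $n(z)=jz+O(1)$. Since $n\ge0$, this forces $j=0$. Therefore $n(z)=n(0)\exp\int_0^zg/S$. By monotonicity of $g$, we have $n\ge n(0)$ on at least one half-line. Integrability gives $n=0$. ∎

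### B.4 Emergence of Cooperation

In this subsection constants depend only on $H$ and $\delta$. We use (3) and the bound $|S|+|\partial_xS|\le C\nu$.

Write the drift in (6) as $u=-a^2\ell$. There is $\eta\in(0,1/2)$, depending only on $H$, such that under either rule
$$V,\nu\le\eta\varepsilon\quad\Longrightarrow\quad g\le-\varepsilon,\quad \varepsilon\le\ell\le(H+1)\varepsilon,\quad|\partial_x\ell|\le\varepsilon. \tag{13}$$

**Lemma B.8.** *Under either rule, if $\nu\le\eta\varepsilon$ and $m(t_0)\le\eta\varepsilon$, then $\rho_t\rightharpoonup\delta_0$.*

*Proof.* Since $V\le m$, (13) gives $\dot m\le-\varepsilon I^2<0$ whenever $m\le\eta\varepsilon$. So this condition persists, and $I^2$ is integrable. As $I$ is Lipschitz, $I\to0$. Now apply Lemma B.1(2). ∎

**Proof of Theorem 4.2(1).** When (13) applies, $u\le0$ and $|\partial_xu|\le C\varepsilon$. Moreover,
$$\partial_xu=-a\big(2(1-2x)\ell+a\,\partial_x\ell\big)\le0\qquad\text{on }[0,1/4].$$
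These facts imply
$$(x-m)(u(x)-u(m))\le C\varepsilon m^2(x-m)^2. \tag{14}$$
Indeed, for $m\ge1/8$ this is the Lipschitz bound. For $m<1/8$ and $x\le1/4$ the left side is non-positive. For $m<1/8$ and $x>1/4$, use $u(x)\le0$, $|u(m)|\le C\varepsilon m^2$ and $x-m\ge1/8$.

Take $\kappa_0<\delta\eta/2$. Let $T$ be the first time at which $V\ge\delta\eta\varepsilon/2$ or $m\le\eta\varepsilon$. Before $T$, (13) applies and the mean decreases. Thus $I=m(1-m)-V\ge\delta m/2$, and
$$-\dot m\ge\varepsilon\,\mathbb Ea^2\ge\varepsilon\delta^2m^2/4 .$$
In particular $T<\infty$. By (8) and (14),
$$\dot V\le C\varepsilon m^2V+C\nu\,\mathbb Ea^2\le C(V+\nu/\varepsilon)(-\dot m).$$
The total decrease of $m$ is at most one, so Gronwall's inequality gives
$$V(T)\le e^C\big(V(0)+\nu/\varepsilon\big)\le2e^C\kappa_0\varepsilon .$$
For small $\kappa_0$ this is below $\delta\eta\varepsilon/2$. Hence $m(T)\le\eta\varepsilon$, and Lemma B.8 applies. ∎

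**Proof of Theorem 4.2(2).** The hypotheses give $\varepsilon\le2/\kappa_1$. For large $\kappa_1$ we therefore have $v_H<1/4$ and $p_-\le4\varepsilon<\delta/2$. By Theorem 4.1, it suffices to show that $m$ never reaches $\delta/2$.

Suppose it first does so at time $T$. Then $S\ge\nu s_*$ on $[0,T]$. For a suitable $C_1\ge1$, (3) and (8) give
$$\dot m\ge(V-V_1)\,\mathbb Ea^2,\qquad V_1=C_1(\varepsilon+\nu).$$
Since $\dot m(T)\le0$,
$$V(T)\le V_1. \tag{15}$$
We distinguish two cases, using a large constant $M$.

*Case A: $\sqrt\nu\ge M\varepsilon$.* Here
$$V_1^2\le V_1^2/\nu\le2C_1^2(M^{-2}+\kappa_0).$$
This is as small as we wish for large $M$ and small $\kappa_0$.

Let $T_0$ be the last time before $T$ with $m=\delta$. At any time in $[T_0,T]$ with $V\le V_1$, we have $I\ge\delta/4-V_1\ge\delta/8$ and $|\partial_xu|\le CV_1$. Put $\lambda=s_*(\delta/8)^3$. At such times, (8) and Jensen's inequality give
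$$\dot V\ge-CV_1^2+2\lambda\nu\ge\lambda\nu .$$
So $V$ cannot come down to $V_1$ from above during $[T_0,T]$. By (15), $V\le V_1$ throughout this interval, and hence $T-T_0\le V_1/(\lambda\nu)$. Since $\dot m\ge-V_1$,
$$\delta/2\le V_1(T-T_0)\le V_1^2/(\lambda\nu).$$
This is false for large $M$ and small $\kappa_0$, which we now fix. Monotonicity of $g$ was not used in this case.

*Case B: $\sqrt\nu<M\varepsilon$.* Now $V(0)\ge(\kappa_1-M)\varepsilon$ and $V_1\le C_1(1+M^2)\varepsilon$. We show that $V(T)\ge V(0)/C$, which contradicts (15) for large $\kappa_1>M$.

Let $w_*$ be the $w$-coordinate of $x=\delta/2$, and put
$$Q=\mathbb E\min(1,|w_T-w_*|^2).$$
Since $\min(1,|w-w_*|)\le C|x-\delta/2|$, we have $Q\le CV(T)$. It remains to prove $Q\ge V(0)/C$.

First suppose $\nu T\le1$. Take two solutions of (5) with independent initial policies of law $\rho_0$ and the same Brownian motion. Put $D=|w'-w|$. On $[0,T]$, as functions of $w$:

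- $g$ is non-decreasing;
- $(2x-1)S$ is $C\nu$-Lipschitz;
- $\sigma=\sqrt{2S/a}$ is $C\sqrt\nu$-Lipschitz, because $|\partial_z\log\sigma|\le C$ and $\partial_w=a\,\partial_z$.

If $D_0>0$, it follows that $\log D$ has drift at least $-C\nu$ and variance rate at most $C\nu$. By Chebyshev's inequality, $D_T\ge D_0/C$ with probability at least $1/2$, conditionally on the initial policies. Since $|X_0-X_0'|\le\min(1,D_0)$,
$$4Q\ge\mathbb E\min(1,D_T^2)\ge C^{-1}\,\mathbb E|X_0-X_0'|^2=2V(0)/C .$$

Now suppose $\nu T>1$. Run independent duals back from time $T$ for a duration $1/\nu$, starting at $F^{-1}(w_*\pm r)$. Put $D=F(\hat Z')-F(\hat Z)$. By (12) and monotonicity of $g$, its drift before the meeting time is at most $C\nu$. Its variance rate is at least $16\nu s_*$.

For a large constant $k$, the function $f(D)=1-e^{-kD}$ therefore has drift at most $-\nu f'(D)$. Lemma B.4 and Lemma B.5, with $R=1$, give
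$$\mathbb P(|w_T-w_*|<r)\le Cr .$$
Fix $r\le1$ with $Cr\le1/2$. Then $Q\ge r^2/2\ge V(0)/C$, as required. ∎

**Proof of Corollary 4.1.** By Theorem 3.1(2), the mean dynamics satisfy $m(t_0)<\eta\varepsilon$ at some finite time $t_0$. Start the mean and stochastic dynamics from the same logit. Their drifts in (1) are given by the same Lipschitz function, and the noise coefficient is $O(\sqrt\nu)$. By Gronwall's inequality, their logits at time $t_0$ differ by $O(\sqrt\nu)$ in $L^2$. So Lemma B.8 applies for all sufficiently small $\alpha$.

Under the hypotheses of the second assertion, $\nu\le\kappa_0$ and $\sqrt\nu\ge\kappa_1\varepsilon\ge M\varepsilon$. The argument of Case A, which holds for both rules, shows that $m$ never reaches $\delta/2$. ∎
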